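# Bounded Stabilization over Multiple Access Channels via Reduction to Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies worst-case stabilization of a linear plant whose sensors reach the controller through a finite memoryless *multiple access channel* (MAC). The plant is strictly unstable, controllable and jointly observable, and each sender is assumed able to convey one bit without error. There may be any number of sensors, each with its own bounded noise, and their observable subspaces may overlap in any way. We give a stabilizability condition that is tight except on its boundary. It is obtained by reducing the real sensor gains to finite fields and taking the zero-error feedback capacity region of the resulting linearly related messages. It follows that, in any polynomial family of sensors, almost every member is optimal for all such channels at once. For plants $A=\rho I_d$, $d\ge3$, whose sensors include $d+1$ scalar ones in general position, we determine exactly when one set of sensors is at least as good as another over every such channel. This holds if and only if every integer polynomial relation among the normalized gains of the first is also satisfied by the second.

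## I. Introduction

When several sensors report to one controller over a shared medium, their signals interfere. Their measurements are also related, and this may allow them to cooperate. A data-rate theorem for such a system has to account for both effects.

Zafzouf, Nair and Farokhi [1] proved a theorem of this kind for state estimation. Their model has two encoders and three decoupled plants. Two of the plants are observed privately, while the same measurement of the third is handed to both encoders. Bounded errors are then governed by whether the three topological entropies lie in the zero-error capacity region of the MAC. The first open problem in [1] asks for the corresponding theory of stabilization.

We address that problem without assuming that the plant splits into private and common parts. Such a splitting already fails for three sensors that measure $x_1$, $x_2$ and $x_1+x_2$. Two questions arise. Which digital communication problem is equivalent to stabilizing a general plant? And which features of the sensors does the answer depend on?

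### A. Multiple Access Channels with Feedback

An $M$-user MAC is a map

$$q(k)=f\big(s_1(k),\dots,s_M(k),z(k)\big) \tag{1}$$

between finite alphabets. The noise symbols $z(k)$ are arbitrary. Throughout the paper we assume the following.

- **A0:** For each user there are two input letters, and fixed inputs for the other users, whose sets of possible outputs are disjoint.

Thus any one user can send a bit in a channel use. If A0 fails, the zero-error capacity region of [1] has empty interior.

In a closed loop, the controller can relay the channel outputs to the sensors by moving the plant. The relevant codes are therefore zero-error codes with feedback, although no feedback link is present.

### B. Literature Overview

For a single sensor, Matveev and Savkin [3] related bounded stabilization to Shannon's zero-error feedback capacity [2]. Signalling through the plant is used there and by Sahai and Mitter [4]. Several sensors with separate noiseless links are treated in [5], [6], under structural assumptions on the plant. Work on stabilization over MACs has concentrated on Gaussian channels and mean-square criteria [7], [8], recently with redundant sensors [9]. We know of no earlier tight worst-case condition that allows both a general MAC and general observable subspaces.

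Several of our tools have antecedents. The monomial digit sets of Lemma 2 come from interference alignment [10], [11]. An effect of the arithmetic of *channel* gains on degrees of freedom was found by Etkin and Ordentlich [12]. Applying one linear hash at all terminals goes back to Körner and Marton [13], and the value of linear structure for three-user MACs with feedback was shown in [14]. Section V uses von Staudt's classical encoding of arithmetic by incidences; see [15] for polynomial equations in network coding.

### C. Overview of Main Results

Let $\mathcal R$ be the ring generated by the real sensor gains. A homomorphism from $\mathcal R$ onto a finite field turns each measurement into a linear function of a finite message. Our contributions are as follows.

1. Locating a real vector from noisy linear measurements takes asymptotically as many channel uses as transmitting the most favourable of these finite messages (Theorem 1).
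2. This yields a stabilizability condition that is tight up to the boundary, for every strictly unstable, controllable and jointly observable plant with nonzero sensors (Theorem 2). It reduces to a condition on three entropies for two sensors, and on eight for three sensors (Corollary 1).
3. In a polynomial family of sensors, generic gains are optimal for all channels simultaneously (Theorem 3).
4. The arithmetic cannot be removed from the answer. For $A=\rho I_d$, $d\ge 3$, with $d+1$ scalar reference sensors, the ordering of sensor sets over all channels is exactly the ordering by polynomial relations (Theorem 4).

### D. Structure of the Paper

Section II collects algebraic and combinatorial preliminaries. Section III proves the coding theorem, and Section IV applies it to stabilization. Section V compares sensor sets. Examples and open questions follow in Sections VI and VII.

### E. Notation

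Logarithms are to base 2, and $[1:n]=\{1,\dots,n\}$. The max-norm and its induced matrix norm are written $\|\cdot\|$. The unit row vectors are $e_i$. For subsets of an abelian group, $X-Y$ is the set of all differences.

## II. Preliminaries on Reductions and Digit Sets

**Definition 1.** A *sensing array* is a family $\mathbf P=(P_{g,j})$ of real matrices, indexed by blocks $g\in[1:G]$ and users $j\in[1:M]$. Each $P_{g,j}$ has $d_g$ columns, and the matrix obtained by stacking $P_{g,1},\dots,P_{g,M}$ has rank $d_g$.

Let $\mathcal R\subset\mathbb R$ be the ring generated by 1 and the entries of $\mathbf P$. A *reduction* is a ring homomorphism $\varphi$ from $\mathcal R$ onto a finite field $\mathbb F$.

For instance, $\sqrt2$ can be reduced to $3\in\mathbb F_7$. A single transcendental gain can be reduced to any element of any prime field.

**Lemma 1.**

(a) For every nonzero $a\in\mathcal R$, some reduction has $\varphi(a)\ne0$.

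(b) Let $\varphi$ be any reduction, with kernel $\mathfrak m$. Then $\mathbb A=\mathcal R/\mathfrak m^e$ is finite and has a chain of ideals $\mathbb A=I_0\supset\dots\supset I_\lambda=0$ whose successive quotients are isomorphic to $\mathbb F$ as $\mathcal R$-modules. For every nonzero $a\in\mathcal R$,

$$\log|a\mathbb A|\,/\,\log|\mathbb A|\to1\qquad(e\to\infty).$$

*Proof:* See Appendix A. ∎

Part (b) holds even when $\varphi(a)=0$. This is what allows degenerate reductions to be used.

Given a finite set $\Gamma\subset\mathcal R$ containing 0, define three larger sets:

- $\Gamma_1$ consists of the sums of $M$ elements of $\Gamma$.
- $\Gamma_2$ consists of $\Gamma_1$ and all entries of the vectors $P_{g,j}\gamma$ with $\gamma\in\Gamma_1^{d_g}$.
- $\Delta=\Gamma_2-\Gamma_2$.

**Lemma 2 (Digits).** For every $\varepsilon>0$ there is such a set $\Gamma$ with $|\Gamma|\ge2$ and

$$\log|\Delta|\le(1+\varepsilon)\log|\Gamma|. \tag{2}$$

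**Lemma 3 (Weights).** Let $\ell\ge1$, and regard elements of $\Delta^\ell$ as row vectors.

(a) For $c>0$ there is $\beta\in\mathbb R^\ell$ such that $|\delta\beta|\ge c$ for all nonzero $\delta\in\Delta^\ell$, and $\|\beta\|\le c'|\Delta|^\ell$. Here $c'$ depends only on $c$ and $\Delta$.

(b) Let $\mathbb E$ be a finite $\mathcal R$-module with $|a\mathbb E|\ge|\Delta|^\ell$ for all nonzero $a\in\Delta$. Then there is $\beta\in\mathbb E^\ell$ such that $\delta\beta\ne0$ for all nonzero $\delta\in\Delta^\ell$.

**Lemma 4 (Covering).** Let $X,Y$ be nonempty finite subsets of an abelian group. Then $Y$ is covered by $\lceil(1+\ln|Y|)\,|Y-X|/|X|\rceil$ translates of $X$.

*Proofs:* See Appendix B. ∎

## III. Error-Free Communication of Linearly Related Messages

### A. System Model

In this section every user sees all past channel outputs.

**Definition 2.** A *code for* $\mathbf P$ consists of a reduction $\varphi:\mathcal R\to\mathbb F$, positive integers $n,k_1,\dots,k_G$, and a feedback coding scheme of length $n$ with the following properties.

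- The message is an arbitrary tuple of matrices $\zeta_g\in\mathbb F^{d_g\times k_g}$.
- User $j$ is given $\varphi(P_{g,j})\zeta_g$ for all $g$.
- The receiver recovers every $\zeta_g$, whatever the channel noise.

The rates of the code are $R_g=k_g\log|\mathbb F|/n$. The *zero-error feedback capacity region* $\mathcal C_{0F}(\mathbf P)$ is the closure in $(0,\infty)^G$ of the rate vectors of all codes, over all reductions.

The region is nonempty. By Lemma 1(a), some reduction preserves the rank of every stacked matrix, and by A0 the users can then send their data bit by bit. The region is also closed under decreasing coordinates, because a code can be repeated with surplus columns set to zero. For $r\in(0,\infty)^G$, put

$$\tau_F(r)=\inf\{t>0: r/t\in\mathcal C_{0F}(\mathbf P)\}.$$

Then $r$ lies in the region exactly when $\tau_F(r)\le1$, and in its interior exactly when $\tau_F(r)<1$.

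We compare this with an analog problem. Fix real matrices $\Lambda_{g,j}$ with $\sum_j\Lambda_{g,j}P_{g,j}=I$, and let $\kappa=\max_g\sum_j(\|\Lambda_{g,j}\|+1)$.

**Definition 3.** In the *localization task* of size $L$, the unknowns are vectors $\xi_g\in\mathbb R^{d_g}$ with $\|\xi_g\|\le2^{Lr_g}$. User $j$ is given each $P_{g,j}\xi_g$ with an arbitrary error of norm at most 1. The receiver must always find each $\xi_g$ to within $\kappa$.

Let $T(L)$ be the least number of channel uses that suffices, and set $\tau(r)=\limsup_L T(L)/L$. Define $\tau^\circ(r)$ in the same way for exact measurements.

Because $r$ is positive, changing the radii or the tolerance of the exact task by factors $2^{o(L)}$ does not affect $\tau^\circ$. A *round* is a run of consecutive channel uses whose inputs do not depend on outputs from the same run.

### B. The Coding Theorem

**Theorem 1.** For every sensing array, every MAC satisfying A0 and every $r\in(0,\infty)^G$,

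$$\tau(r)=\tau^\circ(r)=\tau_F(r).$$

Moreover, let $t>\tau(r)$. For all large $L$, the localization task can be solved in at most $tL$ channel uses, with a number of rounds that does not depend on $L$.

*Proof:* See Section III-C. ∎

**Remark 1.** The quantity $\tau^\circ$ is unchanged by a change of basis in a block, or by replacing $P_{g,j}$ with a matrix that has the same row space. The same is therefore true of $\mathcal C_{0F}(\mathbf P)$, although these operations change the ring and its reductions.

### C. Proof of Theorem 1

Fix $\varepsilon>0$ and a set $\Gamma$ satisfying (2). Write

$$\ell_g=\lfloor Lr_g/\log|\Delta|\rfloor,\qquad |r|=\sum_g d_gr_g.$$

As $L\to\infty$,

$$|\Delta|^{\ell_g}\le2^{Lr_g}\le|\Gamma|^{\ell_g}\,2^{\varepsilon Lr_g+O(1)}. \tag{3}$$

Both directions pass through the following *digit task*. The unknowns are matrices $D_g\in\Gamma_1^{d_g\times\ell_g}$. User $j$ is given each $P_{g,j}D_g$ exactly, and the receiver must recover all the $D_g$. Let $\tau_\Gamma(r)$ be the upper limit of the required number of channel uses divided by $L$.

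We shall prove

$$\tau_\Gamma\le\tau^\circ,\qquad \tau_F\le\tau_\Gamma+\varepsilon M|r|, \tag{4}$$

$$\tau_\Gamma\le(1+\varepsilon)\tau_F,\qquad \tau\le\tau_\Gamma+\varepsilon M|r|. \tag{5}$$

Since $\tau^\circ\le\tau$ and $\varepsilon$ is arbitrary, these inequalities give the claimed equalities. Real weights will always be taken from Lemma 3(a), with $c=2\bar p\kappa+3$ and $\bar p=\max\{1,\max_{g,j}\|P_{g,j}\|\}$.

#### 1) Converse

*a) Digits from exact localization.* Choose real weights $\beta_g\in\mathbb R^{\ell_g}$ and set $\xi_g=D_g\beta_g$. Then $\|\xi_g\|\le2^{Lr_g+o(L)}$, and user $j$ can compute $P_{g,j}\xi_g=(P_{g,j}D_g)\beta_g$. Distinct matrices $D_g$ give vectors more than $2\kappa$ apart. A solution of the exact localization task of size $L+o(L)$ therefore identifies $D_g$. Hence $\tau_\Gamma\le\tau^\circ$.

*b) A finite-field code from digits.* By Lemma 1(a), applied to a product, choose a reduction that vanishes on no nonzero element of $\Delta$ and preserves a nonzero maximal minor of each stacked matrix. There are then matrices $\Lambda'_{g,j}$ over $\mathbb F$ with $\sum_j\Lambda'_{g,j}\varphi(P_{g,j})=I$.

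Put $k_g=\lceil Lr_g/\log|\mathbb F|\rceil$ and $\mathbb E_g=\mathbb F^{k_g}$. Every nonzero element of $\Delta$ acts invertibly on $\mathbb E_g$, so Lemma 3(b) supplies weights $\beta_g\in\mathbb E_g^{\ell_g}$. The set $X_g=\{\gamma\beta_g:\gamma\in\Gamma^{\ell_g}\}$ has $|\Gamma|^{\ell_g}$ elements. By (3) and Lemma 4, $\mathbb E_g$ is covered by $2^{\varepsilon Lr_g+o(L)}$ fixed translates of $X_g$.

Let the message be $\zeta_g\in\mathbb E_g^{d_g}$. User $j$ forms its *share* $\Lambda'_{g,j}\varphi(P_{g,j})\zeta_g$. For each of the $d_g$ rows of this share, it announces a translate containing that row. By A0, all announcements together take at most $\varepsilon M|r|L+o(L)$ channel uses.

The shares sum to $\zeta_g$, so

$$\zeta_g=t_g+D_g\beta_g,\qquad D_g\in\Gamma_1^{d_g\times\ell_g},$$

where $t_g$ is now known to everyone. User $j$ computes

$$\varphi(P_{g,j})(\zeta_g-t_g)=(P_{g,j}D_g)\beta_g.$$

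The rows of $P_{g,j}D_g$ lie in $\Gamma_2^{\ell_g}$, on which multiplication by $\beta_g$ is injective. The user thus recovers $P_{g,j}D_g$. Solving the digit task delivers $D_g$, and hence $\zeta_g$, to the receiver. As $k_g\log|\mathbb F|\ge Lr_g$, this proves the second inequality in (4).

#### 2) Achievability

*a) Digits from any finite-field code.* Let $t>\tau_F(r)$. Take a code with parameters $\varphi,n,(k_g)$ and rates $R_g>r_g/t$. By Lemma 1(b), choose $\mathbb A=\mathcal R/\mathfrak m^e$ such that $|a\mathbb A|\ge|\mathbb A|^{1/(1+\varepsilon)}$ for all nonzero $a\in\Delta$. Then $|\mathbb A|=|\mathbb F|^\lambda$, where $\lambda$ is the length of the chain of ideals. Set

$$m=\lceil(1+\varepsilon)tL/(n\lambda)\rceil,\qquad \mathbb E_g=\mathbb A^{mk_g}.$$

For nonzero $a\in\Delta$,

$$\log|a\mathbb E_g|\ge\frac{mk_g\lambda\log|\mathbb F|}{1+\varepsilon}\ge tLR_g>Lr_g.$$

Lemma 3(b) therefore supplies weights $\beta_g\in\mathbb E_g^{\ell_g}$. The matrix $W_g=D_g\beta_g\in\mathbb A^{d_g\times mk_g}$ determines $D_g$, and user $j$ can compute $P_{g,j}W_g$.

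We transmit $W_g$ in $\lambda$ layers. Before layer $i\in[0:\lambda-1]$, everyone knows a matrix $\hat W_g$ such that $W_g-\hat W_g$ has entries in $I_i$. Initially $\hat W_g=0$. Let $\pi_i:I_i\to\mathbb F$ be an $\mathcal R$-linear surjection with kernel $I_{i+1}$, and put

$$\zeta_g=\pi_i(W_g-\hat W_g)\in\mathbb F^{d_g\times mk_g}.$$

By $\mathcal R$-linearity,

$$\pi_i(P_{g,j}W_g-P_{g,j}\hat W_g)=\varphi(P_{g,j})\zeta_g,$$

and user $j$ can evaluate the left side. The users thus hold exactly the data required by $m$ copies of the code. They run these copies interleaved, which takes $n$ rounds of $m$ channel uses. Everyone then decodes $\zeta_g$ from the outputs and adds an agreed lift of it to $\hat W_g$. The new difference has entries in $I_{i+1}$.

After the last layer, $\hat W_g=W_g$. The scheme uses $\lambda n$ rounds and $\lambda nm=(1+\varepsilon)tL+O(1)$ channel uses. This proves the first inequality in (5).

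*b) Noisy localization from digits.* Choose real weights $\beta_g$, and let

$$X_g=\{\lfloor\gamma\beta_g\rfloor:\gamma\in\Gamma^{\ell_g}\}.$$

This set consists of $|\Gamma|^{\ell_g}$ distinct integers. User $j$ forms its share by multiplying its measurement of block $g$ by $\Lambda_{g,j}$. Both $X_g$ and the integer parts of the coordinates of all possible shares lie in an integer interval $Y_g$ of length $2^{Lr_g+o(L)}$. By (3) and Lemma 4, $Y_g$ is covered by $2^{\varepsilon Lr_g+o(L)}$ fixed translates of $X_g$.

For each coordinate of its share, a user announces a translate containing the integer part. This takes one round of at most $\varepsilon M|r|L+o(L)$ channel uses. Each coordinate is within 1 of the announced shift plus some $\gamma\beta_g$ with $\gamma\in\Gamma^{\ell_g}$. Summing the shares gives

$$\xi_g=t_g+D_g\beta_g+\omega_g,\qquad D_g\in\Gamma_1^{d_g\times\ell_g},\quad\|\omega_g\|\le\kappa,$$

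with $t_g$ known to everyone.

After subtracting $P_{g,j}t_g$ from its measurement, user $j$ knows $(P_{g,j}D_g)\beta_g$ to within $\bar p\kappa+1<c/2$. It therefore knows $P_{g,j}D_g$ exactly. The users solve the digit task, and the receiver outputs $t_g+D_g\beta_g$.

This proves the second inequality in (5). Together, a) and b) use $\lambda n+1$ rounds, a number independent of $L$. ∎

## IV. Distributed Stabilization over a MAC

### A. Problem Formulation

Consider the plant

$$x(k+1)=Ax(k)+Bu(k)+v(k)\in\mathbb R^d,\qquad y_j(k)=C_jx(k)+w_j(k), \tag{6}$$

with $j\in[1:M]$. Sensor $j$ chooses $s_j(k)$ as a function of $k$ and $y_j(0:k)$. The controller chooses $u(k)$ as a function of $k$ and the outputs $q(0:k)$ of (1). There are no other links. In addition to A0, we assume:

- **A1:** $(A,B)$ is controllable.
- **A2:** The plant is observable from all sensors together, and no $C_j$ is zero.
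- **A3:** Every eigenvalue of $A$ has modulus greater than 1, as in [1].

**Definition 4.** The plant is *boundedly stabilizable* if some encoders and controller keep $\|x(k)\|$ below a fixed constant for all $k$, all channel noise, and all $x(0),v(k),w_j(k)$ of norm at most 1.

By scaling, the choice of the bound 1 is immaterial.

### B. Main Result

Let $\rho_1,\dots,\rho_G$ be the distinct moduli of the eigenvalues of $A$. Let the columns of $T_g$ be a basis of the real invariant subspace belonging to modulus $\rho_g$. Let $O_j$ be the observability matrix of $(C_j,A)$. Define

$$P_{g,j}=O_jT_g,\qquad r=(\log\rho_1,\dots,\log\rho_G). \tag{7}$$

By A2, this is a sensing array.

**Theorem 2.** Assume A0–A3. If the plant (6) is boundedly stabilizable over the MAC (1), then

$$r\in\mathcal C_{0F}(\mathbf P).$$

Conversely, if $r\in\operatorname{int}\mathcal C_{0F}(\mathbf P)$, then the plant is boundedly stabilizable.

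*Proof:* See Section IV-C. ∎

**Remark 2.** Like the region in [1], $\mathcal C_{0F}$ is defined through codes of all lengths. An interior point has a finite certificate, consisting of one reduction and one code. The theorem does not decide the boundary case.

### C. Proof of Theorem 2

Write $x(k)=\xi(k)+x^u(k)$, where

$$x^u(k)=\sum_{i<k}A^{k-1-i}Bu(i).$$

The process $\xi$ obeys $\xi(k+1)=A\xi(k)+v(k)$. Its block coordinates are defined by $\xi=\sum_gT_g\xi_g$. On block $g$, the norm of $A^{\pm n}$ is $2^{\pm nr_g+o(n)}$.

The projection onto block $g$ is a polynomial in $A$, so it preserves $\ker O_j$. Consequently $O_j\xi$ and the tuple $(P_{g,j}\xi_g)_g$ are linear functions of each other.

#### 1) Necessity Proof

Take an instance $(\xi_g)$ of the exact localization task of size $L$. The users and the receiver simulate the closed loop with zero process and measurement noise, starting from

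$$x(0)=c_0\sum_g2^{-Lr_g}T_g\xi_g.$$

The constant $c_0>0$ is chosen so that $\|x(0)\|\le1$.

User $j$ knows $O_jx(0)$, and hence $C_jA^kx(0)$ for all $k$. From the feedback it also knows $x^u(k)$. It can therefore produce $y_j(k)$ and run its encoder.

Since $A^nx(0)+x^u(n)$ is uniformly bounded, the estimate $-A^{-n}x^u(n)$ of $x(0)$ has error at most $2^{-nr_g+o(n)}$ in block $g$. For a suitable $n=L+o(L)$, this determines each $\xi_g$ to within $\kappa$. Thus $\tau^\circ(r)\le1$, and Theorem 1 gives $r\in\mathcal C_{0F}(\mathbf P)$.

#### 2) Sufficiency Proof

*a) Feedback through the plant.* Let $\sum_{i=0}^d\chi_iz^i$ be the characteristic polynomial of $A$. By the Cayley–Hamilton theorem,

$$\sum_{i=0}^d\chi_iy_j(k+i)=\sum_{l=0}^{d-1}F_{j,l}u(k+l)+\nu_j(k),\qquad F_{j,l}=\sum_{i>l}\chi_iC_jA^{i-1-l}B. \tag{8}$$

Here $\|\nu_j(k)\|\le\bar\nu$ for a constant $\bar\nu$ that does not depend on the controls.

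If all the $F_{j,l}$ vanished for some $j$, then $C_jA^iB=0$ for all $i<d$. This contradicts A1 and $C_j\ne0$. Let $l_j$ be the largest index with $F_{j,l_j}\neq0$, and choose a vector $b$ with $\|F_{j,l_j}b\|>2\bar\nu$ for every $j$.

Label the channel outputs by distinct integers. Set $u(k)=0$ for $k<d$, and

$$u(k)=q(k)\,b+\bar u(k),\qquad k\ge d,$$

where $\bar u(k)$ is an agreed function of $q(d:k-1)$, specified below.

Suppose sensor $j$ knows $q(d:k-1)$. In (8) at time $k-l_j$, the only terms unknown to it are $q(k)F_{j,l_j}b$ and the noise. It can therefore recover $q(k)$ by time $k+d$. By induction, every sensor receives the channel outputs from time $d$ onward with delay at most $d$.

In particular, by time $k+2d$ sensor $j$ can remove the effect of the controls from $y_j(k:k+d-1)$. It then knows each $P_{g,j}\xi_g(k)$ to within a constant $\eta>0$ that depends only on the plant.

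*b) Periodic localization.* Choose $r'>r$ componentwise and $t<1$ with $\tau(r')<t$. Divide time into periods of a large length $L$. We maintain a prediction $\tilde\xi(iL)$, known to all parties at time $iL$, such that

$$\|\xi_g(iL)-\tilde\xi_g(iL)\|\le\eta\,2^{Lr'_g}\quad\text{for all }g. \tag{9}$$

For large $L$, this holds initially with $\tilde\xi(0)=0$.

Starting at time $iL+2d$, run the scheme of Theorem 1 on $(\xi(iL)-\tilde\xi(iL))/\eta$, with $d$ idle steps after each round. The number of rounds is bounded, so the scheme finishes within the period when $L$ is large. All parties obtain the same estimate of $\xi(iL)$, with block errors at most $\kappa\eta$.

Multiplying this estimate by $A^L$ gives the next prediction. Its error in block $g$, including the accumulated process noise, is at most $2^{Lr_g+o(L)}$, uniformly in $i$. Thus (9) is preserved for large $L$.

*c) Control.* Choose $K$ so that $A+BK$ is stable. For $iL\le k<(i+1)L$, put

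$$\bar u(k)=K\big(A^{k-iL}\tilde\xi(iL)+x^u(k)\big).$$

This is a function of $q(d:k-1)$, as required. By (9), the vector in parentheses differs from $x(k)$ by a uniformly bounded amount. Hence $x(k+1)-(A+BK)x(k)$ is uniformly bounded, and so is $x(k)$. ∎

### D. Two and Three Sensors

We use the classification of triples of subspaces [17, Ch. 6]. A finite-dimensional space with at most three subspaces is a direct sum of pieces, compatible with all the subspaces, of two kinds. A piece is either a line, or a plane in which the three subspaces are spanned by $e_1$, $e_2$ and $e_1+e_2$.

Apply this to the row spaces of the $P_{g,j}$. Let $m_{g,S}$ count the lines seen by exactly the sensors in the nonempty set $S$, and let $m_{g,\triangle}$ count the planes. For each type $\sigma$, define

$$h_\sigma=\sum_g m_{g,\sigma}\log\rho_g.$$

Now consider zero-error feedback codes whose messages are strings over a prime field. There is one string for each $S$, known to the users in $S$. For $M=3$ there is also a pair of equally long strings $(a,b)$, of which the three users know $a$, $b$ and $a+b$ respectively. Its rate is the rate of $a$. Let $\mathcal C^{(M)}$ be the closure of the achievable rate vectors. In particular, $\mathcal C^{(2)}$ is the usual zero-error feedback capacity region with a common message.

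**Corollary 1.** Assume A0–A3 and $M\le3$. Bounded stabilizability implies $h\in\mathcal C^{(M)}$. If $(1+\varepsilon)h\in\mathcal C^{(M)}$ for some $\varepsilon>0$, then the plant is boundedly stabilizable.

*Proof:* By Remark 1, we may put $\mathbf P$ in the above normal form, so that $\mathcal R=\mathbb Z$. A code for $\mathbf P$ then carries strings of length $\sum_g m_{g,\sigma}k_g$ for each type $\sigma$. Conversely, a code for these message types becomes a code for $\mathbf P$ when it is repeated and surplus symbols are set to zero. The rounding loss vanishes as the number of repetitions grows. Theorem 2 now applies. ∎

For $M=2$, this is the stabilization counterpart of the main theorem of [1]. It needs neither decoupled dynamics nor an identical measurement of the common modes.

## V. Comparison of Sensor Sets

### A. Generic Sensors Are Optimal for Every Channel

Fix $(A,B)$ satisfying A1 and A3. Let the output matrices depend polynomially on $\theta\in\mathbb R^N$. For example, $\theta$ may list the free entries of a sparsity pattern. Call $\theta$ *admissible* if A2 holds, and suppose that some $\theta$ is admissible.

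**Theorem 3.**

(a) There is a set $\Theta$ of admissible parameters, with Lebesgue-null complement, such that

$$\mathcal C_{0F}(\mathbf P(\theta))\supseteq\mathcal C_{0F}(\mathbf P(\theta'))$$

for all $\theta\in\Theta$, all admissible $\theta'$ and all MACs satisfying A0.

(b) Fix such a MAC. If $r\in\operatorname{int}\mathcal C_{0F}(\mathbf P(\theta'))$ for one admissible $\theta'$, then the plant is boundedly stabilizable for all parameters outside the zero set of a nonzero polynomial.

*Proof:* (a) The coefficients of the polynomial matrices $C_j(\cdot)$ and $P_{g,j}(\cdot)$ generate a countable field. Let $\Theta$ consist of the tuples that are algebraically independent over this field. Its complement is a countable union of null sets. Its points are admissible, since A2 amounts to the nonvanishing of certain minors and entries.

For $\theta\in\Theta$, substituting $\theta'$ for $\theta$ defines a homomorphism from the ring of $\mathbf P(\theta)$ onto that of $\mathbf P(\theta')$. It sends one array to the other. By composing reductions with it, every code for $\mathbf P(\theta')$ becomes a code for $\mathbf P(\theta)$.

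(b) Take $\theta\in\Theta$. By (a), $\tau_F(r)<1$ for $\mathbf P(\theta)$. Choose $\varepsilon$ with $(1+\varepsilon)\tau_F(r)+\varepsilon M|r|<1$, and choose $\Gamma$ satisfying (2).

Multiply together all nonzero elements of $\Delta-\Delta$, a nonzero maximal minor of each stacked matrix, and a nonzero entry of each $C_j$. The product is a nonzero polynomial in $\theta$. Let $\theta''$ be a point where it does not vanish. Then $\theta''$ is admissible, and substitution of $\theta''$ is injective on $\Delta$.

The image of $\Gamma$ therefore satisfies (2) and defines the same digit task, up to relabelling. The first inequality of (5) at $\theta$ and the second at $\theta''$ give $\tau(r)<1$ at $\theta''$. Theorems 1 and 2 complete the proof. ∎

**Remark 3.** One might expect sensors to benefit from measuring identical quantities, since they can then cooperate. Theorem 3 shows that, within such a family, this never enlarges the region.

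### B. The Exact Ordering

Let $A=\rho I_d$ and $B=I_d$, with $d\ge3$. Suppose that the first $d+1$ sensors have the rows

$$e_1,\ \dots,\ e_d,\ \ e_1+\dots+e_d.$$

Any $d+1$ scalar sensors in general position take this form after a change of coordinates and scaling. Let the remaining sensors have matrices $C_j=[\,I_{b_j}\ \ \alpha_j\,]$ of fixed sizes.

Write $\alpha$ for the tuple of all entries of the $\alpha_j$. Let $\rho^*(\alpha)$ be the supremum of the values $\rho>1$ for which the plant is boundedly stabilizable over a given channel.

**Theorem 4.** For two gain tuples $\alpha,\alpha'$ in this setting, the following are equivalent.

(i) $\rho^*(\alpha)\ge\rho^*(\alpha')$ for every MAC satisfying A0.

(ii) Every polynomial with integer coefficients that vanishes at $\alpha$ also vanishes at $\alpha'$.

If (ii) fails, then (i) fails for a noiseless MAC.

*Proof:* See Section V-C. ∎

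Thus two such sensor sets have the same threshold over every channel exactly when a field isomorphism $\mathbb Q(\alpha)\to\mathbb Q(\alpha')$ sends $\alpha$ to $\alpha'$.

### C. Proof of Theorem 4

By Remark 1 we may take $\mathbf P=(C_j)$, with $\mathcal R=\mathbb Z[\alpha]$. Theorem 2 gives $\log\rho^*=\sup\mathcal C_{0F}(\mathbf P)$.

If (ii) holds, then $\alpha\mapsto\alpha'$ defines a homomorphism of $\mathbb Z[\alpha]$ onto $\mathbb Z[\alpha']$. Composing reductions with it proves (i).

Now suppose that $\psi(\alpha)=0\ne\psi(\alpha')$ for an integer polynomial $\psi$. Choose a reduction $\varphi':\mathbb Z[\alpha']\to\mathbb F$ with $\varphi'(\psi(\alpha'))\neq0$. For a matrix $a$ of integer polynomials in the gains, let $\bar a$ denote its value at $\varphi'(\alpha')$.

#### 1) The channel

For $m\ge1$, let user $j$ send a matrix over $\mathbb F$ with $m$ columns and as many rows as $C_j$. If the inputs equal $(\bar C_jZ)_j$ for some $Z\in\mathbb F^{d\times m}$, the output is this unique $Z$. Otherwise the output is $\perp$. Only the all-zero input produces the output 0, so A0 holds.

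Put $Q=m\log|\mathbb F|$. A code of length one shows that $\log\rho^*(\alpha')\ge Q$.

Assume, for a contradiction, that $\log\rho^*(\alpha)\ge Q$ for every $m$. For each $m$ there is then a code for $\alpha$ with some reduction $\varphi_m$, some length $n$, and rate $R\ge Q-1$. Let its message $\zeta$ be uniformly distributed. We write $a\zeta$ for the product in which $a$ is evaluated at $\varphi_m(\alpha)$.

#### 2) Entropy identities

Let $J$ be uniform on $[1:n]$ and independent of $\zeta$. Set $Y=q(J)$ and $U=(J,q(1:J-1))$. Let $Z=Y$ when $Y\ne\perp$, and $Z=0$ otherwise.

In the rest of the proof, all entropies and mutual informations are conditioned on $U$. The symbol $\approx$ denotes equality up to a term that stays bounded as $m\to\infty$.

The outputs determine $\zeta$. By the chain rule, $I(a\zeta;Y)=kR$ whenever $a$ has rank $k$ at $\varphi_m(\alpha)$. The channel is noiseless, so in particular

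$$dR=H(Y)\le1+\Pr(Y\ne\perp)\,dQ.$$

It follows that $R\approx Q$ and $Q\Pr(Y=\perp)\approx0$. Since $H(Y\mid Z)\le1$, we also have $H(Z)\approx dQ$. Hence

$$I(a\zeta;Z)\approx kQ,\qquad H(\bar aZ)\approx kQ \tag{10}$$

when $a$ has rank $k$ under the respective substitution. The second relation uses $H(\bar aZ)\le kQ$ and $H(Z\mid\bar aZ)\le(d-k)Q$.

Call $a$ *tracked* if $H(\bar aZ\mid a\zeta)\approx0$. A stack of tracked matrices is tracked. Each $C_j$ is tracked by Fano's inequality. Indeed, the input of user $j$ at time $J$ is a function of $(C_j\zeta,U)$, and it equals $\bar C_jZ$ unless $Y=\perp$.

#### 3) An intersection rule

*Let $a$ and $b$ be tracked. Suppose that, under every substitution in every field, each has independent rows and their row spaces meet exactly in the line spanned by a nonzero row $c$. Then $c$ is tracked.*

To prove this, write $Z_a=\bar aZ$, and similarly $Z_b$ and $Z_c$. By tracking and (10),

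$$I(a\zeta;Z_a)\approx H(Z_a)\approx I(a\zeta;Z).$$

Thus $I(a\zeta;Z\mid Z_a)\approx0$. Since $c\zeta$ is a function of $a\zeta$, we get $I(c\zeta;Z\mid Z_a)\approx0$. Likewise $I(c\zeta;Z\mid Z_b)\approx0$.

The variable $Z_c$ is a function of $Z_a$ and also of $Z_b$. Counting dimensions in (10) gives $I(Z_a;Z_b\mid Z_c)\approx0$. By the chain rule,

$$I(c\zeta;Z\mid Z_c)\le I(Z_a;Z_b\mid Z_c)+I(c\zeta;Z\mid Z_b)+I(c\zeta;Z\mid Z_a)\approx0.$$

Therefore $I(c\zeta;Z_c)\approx Q\approx H(Z_c)$, which proves the rule.

#### 4) Arithmetic by intersections

Every row of $C_j=[\,I\ \ \alpha_j\,]$ is tracked. To isolate row $i$, intersect with the span of $e_i$ and the $e_k$ with $k>b_j$.

For $i\ne l$, let $\mathcal K_{il}$ be the set of integer polynomials $a$ for which $e_i+ae_l$ is tracked. If a tracked row $c$ has $c_i=1$, then

$$\langle c,\ e_k:k\ne i,l\rangle\cap\langle e_i,e_l\rangle=\langle e_i+c_le_l\rangle.$$

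Applying this to the sensor rows shows that 1 lies in every $\mathcal K_{il}$, and that each gain variable lies in some $\mathcal K_{il}$.

For distinct $i,l,k$,

$$\langle e_i+ae_l,\ e_l+be_k\rangle\cap\langle e_i,e_k\rangle=\langle e_i-ab\,e_k\rangle.$$

Taking $a=b=1$ puts $-1$ in every one of these sets. Taking $b=-1$ or $a=-1$ then gives $\mathcal K_{il}\subseteq\mathcal K_{ik}$ and $\mathcal K_{lk}\subseteq\mathcal K_{ik}$. As $d\ge3$, all the sets equal a single set $\mathcal K$, which is closed under negation and multiplication.

It is also closed under addition, because

$$\langle e_1+ae_2,\ e_3\rangle\cap\langle e_1+e_3,\ e_2\rangle=\langle e_1+ae_2+e_3\rangle,$$

$$\langle e_1+ae_2+e_3,\ e_3-be_2\rangle\cap\langle e_1,e_2\rangle=\langle e_1+(a+b)e_2\rangle.$$

Hence $\mathcal K$ contains every integer polynomial, including $\psi$.

Both $e_1$ and $e_1+\psi e_2$ are now tracked. Since $\psi(\alpha)=0$, both act on the message as $e_1\zeta$. Since $\bar\psi\ne0$, they act on $Z$ as two independent rows. By the second relation in (10), $I(e_1\zeta;Z)\ge2Q-O(1)$. By the first, $I(e_1\zeta;Z)\approx Q$. This is a contradiction as $m\to\infty$. ∎

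## VI. Examples

### A. The Binary Adder Channel

Let $q=s_1+s_2\in\{0,1,2\}$ with binary inputs, which is the channel studied numerically in [1].

Consider two scalar plants with the same pole $\rho$, each seen by one sensor. By Corollary 1, the critical value of $\log\rho$ is the symmetric point of Dueck's zero-error feedback region [18]. That point is known to be $0.78974\ldots$ [19].

If instead both sensors observe one scalar plant, the critical value is $\log3$. This is the rate of full cooperation, although the two measurements are corrupted by different noise.

### B. Cooperation without a Common Mode

Let $A=\rho I_2$ and $B=I_2$, with sensors $x_1$, $x_2$ and $2x_1+x_2$. No two sensors share a mode. Each channel input is an $m$-bit word. The output is $(s_1,s_2)$ if $s_2=s_3$, and $(s_1,\perp)$ otherwise.

Modulo 2, the second and third sensors coincide, and a code of length one has rate $m$. By Theorem 2, every $\rho\in(1,2^m)$ is stabilizable.

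Estimation without control or feedback behaves differently. Take zero noise, and let $x_2(0)$ and $2x_1(0)+x_2(0)$ be independent and uniform on grids whose spacing is a large constant times $\rho^{-n}$. If the estimation error is bounded, the first $n+1$ outputs identify the grid point. Their entropy is then at least $2n\log\rho-O(1)$.

At each time, $s_2$ and $s_3$ are independent, with laws $p$ and $p'$, say. The bounds $-z\log z\le1.1\sqrt z$, $\sum_a\sqrt{p_ap'_a}\le1$ and $-z\log z\le0.6$ show that the second output component has entropy below 2. Bounded estimation therefore requires $\rho\le2^{m/2+1}$.

### C. Dependence on the Gains

Let $A=\rho I_3$ and $B=I_3$, with the five sensors

$$x_1,\quad x_2,\quad x_3,\quad x_1+x_2+x_3,\quad x_1+\alpha x_2+\alpha^2x_3.$$

For $\alpha\notin\{0,\pm1\}$, any $k$ of these sensors observe an entropy of $\min(k,3)\log\rho$. These entropies do not depend on $\alpha$. Nevertheless, Theorem 4 gives the following comparisons among channels satisfying A0.

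- The gains $2$ and $3$ are incomparable. Each is strictly better on some noiseless MAC.
- The gains $\sqrt2$ and $-\sqrt2$ have the same threshold on every MAC.
- All transcendental gains have the same threshold on every MAC. Compared with any given algebraic gain, they are never worse, and they are strictly better on some MAC.

Hence no condition stated only in terms of the channel, the poles and the entropies seen by groups of sensors can be tight in general.

## VII. Conclusion

Under A0–A3, bounded stabilization over a MAC is equivalent, up to the boundary, to zero-error transmission of finite-field reductions of the sensing problem. With at most three sensors, finitely many entropies summarize the plant. With five sensors, the threshold can depend on the arithmetic of the gains. In every polynomial family of sensors, generic gains are optimal.

Three questions remain open here.

- The boundary of $\mathcal C_{0F}$ is not decided by Theorem 2.
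- For four scalar sensors in the plane, the intersection argument is unavailable. We do not know whether the threshold can depend on their cross-ratio when the four directions are distinct.
- Example VI-B shows that the reduction principle fails without feedback. A comparable digital criterion for estimating general plants would need a different construction.

## Appendix A: Proof of Lemma 1

(a) A field that is finitely generated as a ring is finite [16, Ch. 7]. The quotient of $\mathcal R[1/a]$ by a maximal ideal is therefore a finite field in which $a$ is nonzero. The image of $\mathcal R$ in it is a finite integral domain, hence a field.

(b) Since $\mathcal R$ is Noetherian, each $\mathfrak m^i/\mathfrak m^{i+1}$ is a finite-dimensional vector space over $\mathbb F$. Refining the chain of powers of $\mathfrak m$ gives the stated ideals.

We use two facts from [16, Ch. 11]. In a Noetherian local ring of dimension $s\ge1$, the quotient by the $e$-th power of the maximal ideal has a length that is eventually a polynomial in $e$ of degree $s$; in dimension zero the length is bounded. Also, dividing by a non-zero-divisor in the maximal ideal lowers the dimension by one.

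The localization $\mathcal R_{\mathfrak m}$ is a domain of dimension $s\ge1$, because $\mathfrak m$ contains a prime number. Thus $\log|\mathbb A|$ has order $e^s$. If $0\ne a\in\mathfrak m$, then $\log|\mathbb A/a\mathbb A|=O(e^{s-1})$. If $a\notin\mathfrak m$, then $a\mathbb A=\mathbb A$. The limit follows in both cases. ∎

## Appendix B: Proofs of Lemmas 2–4

*Lemma 2.* Let $\mathcal L_i$ be the additive group generated by the monomials of degree at most $i$ in the entries of $\mathbf P$. It is a free abelian group. Its rank $n_i\ge1$ grows at most polynomially in $i$, so $n_{i+1}<(1+\varepsilon)n_i$ for some $i$.

Fix bases of $\mathcal L_i$ and $\mathcal L_{i+1}$. Let $\Gamma$ consist of the elements of $\mathcal L_i$ with coordinates in $[0:N-1]$. The elements of $\Delta$ lie in $\mathcal L_{i+1}$ and have coordinates $O(N)$. Hence $|\Gamma|=N^{n_i}$ and $|\Delta|=O(N^{n_{i+1}})$, which gives (2) for large $N$. ∎

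*Lemma 3.* (a) Let $\mu$ be the least absolute value of a nonzero element of $\Delta$. Draw $\beta$ uniformly from $[0,\,2c|\Delta|^\ell/\mu]^\ell$. For a fixed nonzero $\delta$, condition on all weights except one whose coefficient is nonzero. This gives $\Pr(|\delta\beta|<c)\le|\Delta|^{-\ell}$. There are fewer than $|\Delta|^\ell$ nonzero vectors $\delta$, so some $\beta$ works for all of them.

(b) Draw $\beta$ uniformly from $\mathbb E^\ell$. If $\delta_i\ne0$, then $\delta_i\beta_i$ is uniform on $\delta_i\mathbb E$. Hence $\Pr(\delta\beta=0)\le|\Delta|^{-\ell}$, and the same union bound applies. ∎

*Lemma 4.* A translate of $X$ by a uniform element of $Y-X$ contains a given point of $Y$ with probability $|X|/|Y-X|$. With the stated number of independent translates, the expected number of uncovered points is less than 1. ∎
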